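\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Short Convergence Proofs for Multi-Step Proximal Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the convergence rates of Huang and Sun for multi-step proximal point methods. For weakly convex functions, we compare each update with the ordinary proximal step from the current iterate. This bounds the stationarity measure directly, with a better constant and a weaker condition on the coefficients. The only tool from convex analysis is the quadratic growth of the proximal subproblem, which also gives the strongly convex rates. The two original theorems on inexact steps are false as stated. We give counterexamples and prove corrected versions with the same tool.
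\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{\vx\in\R^n}\;F(\vx),
\]
where $F$ is bounded below and is either strongly or weakly convex. This includes sums $F=f+h$ of an $L$-smooth function and a closed convex function. Fix a step size $\beta>0$, coefficients with $\xi_1+\dots+\xi_\tau=1$, and starting points $\vx^{(0)},\dots,\vx^{(\tau-1)}$. The multi-step proximal point method is
\begin{equation}\label{eq:method}
\tilde\vx^{(s)}=\sum_{i=1}^\tau\xi_i\vx^{(s-\tau+i)},\qquad
\vx^{(s+1)}=\prox_{\beta F}(\tilde\vx^{(s)}),\qquad s\ge\tau-1 .
\end{equation}
The backward differentiation formulas (BDF) for gradient flow are the motivating examples.

Huang and Sun \cite[Section 5]{HS} give rates for \eqref{eq:method} and for an inexact variant. Our main target is their nonconvex rate \cite[Theorem 5.6]{HS}. Write $F^*=\inf F$ and
\[
\epsilon_\beta(\vx)=\frac{\|\prox_{\beta F}(\vx)-\vx\|}{\beta},\qquad
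\delta=(\tau-1)\sum_{j=1}^{\tau-1}\sum_{i=1}^{j}(\tau-i)\xi_i^2=(\tau-1)\sum_{i=1}^{\tau-1}(\tau-i)^2\xi_i^2 .
\]
The theorem says that if $F$ is $\mu$-convex with $\mu\le0$, $\delta<1$ and $\beta|\mu|\le1-\delta$, then
\begin{equation}\label{eq:target}
\min_{0\le s\le k}\epsilon_\beta(\vx^{(\tau+s)})\le\frac1{1-\beta|\mu|}
\sqrt{\frac{2(F(\vx^{(\tau)})-F^*)}{k\beta}+\frac{\delta\sum_{s=0}^{\tau-1}\|\vx^{(s+1)}-\vx^{(s)}\|^2}{k\beta^2}} .
\end{equation}
Two misprints are corrected in \eqref{eq:target}. The prefactor is printed with $\mu$ in place of $|\mu|$, a sign carried over from a lemma that uses the opposite convention. Also, the iterates must be counted after the starting points, as they are in the original proof. Section \ref{sec:examples} shows that both corrections are necessary.

\subsection{Related Work}

\paragraph{Proximal point method.}
The proximal map is due to Moreau \cite{Moreau}, and its contraction factor $1/(1+\beta\mu)$ under strong convexity is classical \cite{Rockafellar}. Davis and Drusvyatskiy \cite{DD} analyze stochastic methods for weakly convex problems by comparing each update with the proximal point of the current iterate. We borrow this idea in Lemma \ref{lem:step}. Their stationarity measure $\epsilon_\beta$ has also been used for momentum methods \cite{MJ,DG}. Inexact proximal steps are studied in \cite{KMPT} for weakly convex functions, and in \cite{AM} for inertial methods with monotone operators.

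\paragraph{Multi-step methods.}
The only earlier proof of \eqref{eq:target} that we know is the one in \cite{HS}, which has a precursor in \cite{HS0}. It first derives a descent inequality for subgradients. It then controls the memory term by two applications of Cauchy--Schwarz and repeated rearrangement of a triple sum. Finally, it passes from subgradients to $\epsilon_\beta$ through a quoted Lipschitz estimate for the proximal map. Liang, Fadili and Peyr\'e \cite{LFP} use a related descent argument for multi-step inertial splitting. Like them, we write the extrapolation in terms of past increments. Lyapunov functions for BDF schemes up to order five are known in numerical analysis \cite{BPA,Pierre}.

\subsection{Contributions}
Our results are as follows.
\begin{itemize}
\item We prove \eqref{eq:target} by summing one inequality that already contains $\epsilon_\beta$. No subgradients or Lipschitz estimate are needed, and one triangle inequality handles the memory term. The resulting bound is stronger than \eqref{eq:target}.
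\item We recover the exact strongly convex rates \cite[Theorems 5.3 and 5.4]{HS} in a few lines.
\item We disprove the inexact rates \cite[Theorems 5.7 and 5.8]{HS} as stated, and prove corrected versions.
\end{itemize}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:general} contains all the convergence proofs. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes. We do not revisit the results of \cite{HS} on the continuous flow or on alternating projections.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function classes}
Throughout, norms are Euclidean and $F:\R^n\to\R\cup\{+\infty\}$ is proper, closed and bounded below.

\begin{definition}
$F$ is \emph{$\mu$-convex} if $F-\frac\mu2\|\cdot\|^2$ is convex. It is \emph{strongly convex} if $\mu>0$ and \emph{weakly convex} if $\mu\le0$.
\end{definition}

We set $a=1+\beta\mu$ and always assume $a>0$. This loses nothing in \eqref{eq:target}, where $a\ge\delta\ge0$ and the bound is vacuous if $a=0$. The function
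\[
\Phi_{\vy}(\vz)=2\beta F(\vz)+\|\vz-\vy\|^2
\]
is closed and $2a$-convex, so it has a unique minimizer $\vp=\prox_{\beta F}(\vy)$. We use the standard \emph{quadratic growth} inequality
\begin{equation}\label{eq:growth}
\Phi_{\vy}(\vp)+a\|\vz-\vp\|^2\le\Phi_{\vy}(\vz)\qquad\text{for all }\vz .
\end{equation}
To verify it, start from $\Phi_\vy(\vp)\le\Phi_\vy((1-t)\vp+t\vz)\le(1-t)\Phi_\vy(\vp)+t\Phi_\vy(\vz)-at(1-t)\|\vz-\vp\|^2$, subtract $\Phi_\vy(\vp)$, divide by $t$, and let $t\downarrow0$.

\subsection{Coefficients}
Our rates depend on the coefficients through
\[
\eta=\sum_{i=1}^\tau|\xi_i|,\qquad \sigma=\sum_{j=1}^{\tau-1}|\xi_1+\dots+\xi_j| .
\]
Since $\sigma\le\sum_{i<\tau}(\tau-i)|\xi_i|$, Cauchy--Schwarz gives $\sigma^2\le\delta$.

\subsection{Approximate proximal methods}
\begin{definition}[\cite{HS}]
Let $\tilde\vx^{(s)}$ be as in \eqref{eq:method}, and let $\vp^{(s+1)}=\prox_{\beta F}(\tilde\vx^{(s)})$. The iterates are \emph{$\gamma$-contractive} if
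\begin{equation}\label{eq:inexact}
\|\vx^{(s+1)}-\vp^{(s+1)}\|\le\gamma\|\tilde\vx^{(s)}-\vp^{(s+1)}\|,\qquad s\ge\tau-1 .
\end{equation}
\end{definition}

\section{Convergence over general functions}\label{sec:general}
Table \ref{tab:summary} lists the results of this section. We write
\[
\Delta=F(\vx^{(\tau)})-F^*,\qquad D_N=\Big(\sum_{s=0}^{N-1}\|\vx^{(s+1)}-\vx^{(s)}\|^2\Big)^{1/2}.
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
&&\textbf{Exact}&\textbf{Inexact}\\\hline
strongly convex&rate&$(\eta/a)^{\lfloor k/\tau\rfloor}$&$(\gamma\eta+\eta/a)^{\lfloor k/\tau\rfloor}$\\
&condition&$\eta/a\le1$&$\gamma\eta+\eta/a\le1$\\
&theorem&\ref{th:strong}&\ref{th:strong-inexact}\\
&relation to \cite{HS}&proves 5.3 and 5.4&corrects 5.7\\\hline
weakly convex&rate&$O(1/\sqrt k)$&$O(1/\sqrt k)$\\
&condition&$\sigma^2\le a$&$\gamma\eta<1,\ \ \sigma^2\le(1-\gamma\eta)a$\\
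&theorem&\ref{th:weak}&\ref{th:weak-inexact}\\
&relation to \cite{HS}&strengthens 5.6&corrects 5.8\\\hline
\end{tabular}
\caption{\textbf{Rates proved in this paper.} Here $a=1+\beta\mu$.}
\label{tab:summary}
\end{table}

In the weakly convex proofs, the memory of the method is controlled by the following lemma.

\begin{lemma}\label{lem:memory}
Let $\vx^{(0)},\vx^{(1)},\dots$ be any sequence, with averages $\tilde\vx^{(s)}$ as in \eqref{eq:method}. Then for $N>\tau$,
\[
\Big(\sum_{s=\tau}^{N-1}\|\tilde\vx^{(s)}-\vx^{(s)}\|^2\Big)^{1/2}\le\sigma D_N .
\]
\end{lemma}
\begin{proof}
Since the $\xi_i$ sum to one,
\[
\vx^{(s)}-\tilde\vx^{(s)}=\sum_{j=1}^{\tau-1}(\xi_1+\dots+\xi_j)\big(\vx^{(s-\tau+j+1)}-\vx^{(s-\tau+j)}\big).
\]
For fixed $j$, the increments on the right form a sequence in $s=\tau,\dots,N-1$ of $\ell^2$ norm at most $D_N$. Apply the triangle inequality in $\ell^2$.
\end{proof}

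\subsection{Exact proximal point steps}

\begin{theorem}\label{th:strong}
Let $F$ be $\mu$-convex with $\mu>0$ and minimizer $\vx^*$. If $\rho=\eta/a\le1$, then the iterates \eqref{eq:method} satisfy
\begin{equation}\label{eq:linear}
\|\vx^{(k)}-\vx^*\|\le\rho^{\lfloor k/\tau\rfloor}\max_{0\le j<\tau}\|\vx^{(j)}-\vx^*\| .
\end{equation}
\end{theorem}
\begin{proof}
Let $\vp=\prox_{\beta F}(\vy)$, and note that $\vx^*$ minimizes $\Phi_{\vx^*}$. Adding \eqref{eq:growth} for $\Phi_\vy$ at $\vz=\vx^*$ and for $\Phi_{\vx^*}$ at $\vz=\vp$ gives
\[
2a\|\vp-\vx^*\|^2\le\|\vy-\vx^*\|^2+\|\vp-\vx^*\|^2-\|\vp-\vy\|^2=2\langle\vy-\vx^*,\vp-\vx^*\rangle .
\]
Since $a\ge1$, it follows that
\begin{equation}\label{eq:contract}
\|\vp-\vx^*\|\le\|\vy-\vx^*\|/a,\qquad\|\vp-\vy\|\le\|\vy-\vx^*\| .
\end{equation}
Taking $\vy=\tilde\vx^{(k-1)}$, we get $\|\vx^{(k)}-\vx^*\|\le\rho\max_{k-\tau\le j<k}\|\vx^{(j)}-\vx^*\|$ for $k\ge\tau$. As $\rho\le1$, induction on $k$ gives \eqref{eq:linear}.
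\end{proof}

The condition $\rho\le1$ means $\beta\ge(\eta-1)/\mu$, and it always holds when the $\xi_i$ are nonnegative.

We turn to the main theorem. The idea is that a proximal step taken from a point $\vy$ near $\vx$ almost solves the subproblem centered at $\vx$.

\begin{lemma}\label{lem:step}
Let $F(\vx)<\infty$ and $\vp=\prox_{\beta F}(\vy)$. Then
\[
a\beta^2\epsilon_\beta(\vx)^2+\|\vp-\vx\|^2\le2\beta\big(F(\vx)-F(\vp)\big)+\frac1a\|\vy-\vx\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\vq=\prox_{\beta F}(\vx)$. The two subproblems differ by an affine function: $\Phi_\vx(\vz)=\Phi_\vy(\vz)+2\langle\vy-\vx,\vz\rangle+\text{const}$. So \eqref{eq:growth}, applied to $\Phi_\vy$ and then to $\Phi_\vx$, gives
\begin{align*}
\Phi_\vx(\vp)-\Phi_\vx(\vq)&\le2\langle\vy-\vx,\vp-\vq\rangle-a\|\vp-\vq\|^2\le\|\vy-\vx\|^2/a,\\
\Phi_\vx(\vq)-\Phi_\vx(\vx)&\le-a\|\vq-\vx\|^2=-a\beta^2\epsilon_\beta(\vx)^2 .
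\end{align*}
The sum of these two lines is the claim.
\end{proof}

\begin{theorem}[Main theorem]\label{th:weak}
Let $F$ be $\mu$-convex with $\mu\le0$, and suppose $\sigma^2\le a$. Then the iterates \eqref{eq:method} satisfy
\begin{equation}\label{eq:series}
\sum_{s\ge\tau}\epsilon_\beta(\vx^{(s)})^2\le\frac1{a^2}\left(\frac{2a\Delta}{\beta}+\frac{\sigma^2D_\tau^2}{\beta^2}\right).
\end{equation}
In particular, \eqref{eq:target} holds for all $k\ge1$ whenever $\beta|\mu|\le1-\delta$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:step} with $(\vx,\vy,\vp)=(\vx^{(s)},\tilde\vx^{(s)},\vx^{(s+1)})$ and sum over $\tau\le s<N$. By Lemma \ref{lem:memory},
\[
a\beta^2\sum_{s=\tau}^{N-1}\epsilon_\beta(\vx^{(s)})^2\le2\beta\Delta+\frac{\sigma^2}{a}D_N^2-(D_N^2-D_\tau^2)\le2\beta\Delta+\frac{\sigma^2}{a}D_\tau^2 ,
\]
where the last step uses $\sigma^2\le a$. This proves \eqref{eq:series}. If $\beta|\mu|\le1-\delta$, then $\sigma^2\le\delta\le a\le1$. The smallest of any $k$ terms of the series is at most $1/k$ times its sum, so \eqref{eq:target} follows.
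\end{proof}

Compared with \eqref{eq:target}, the term $\Delta$ gains a factor $a\le1$, and $\sigma^2$ replaces $\delta$. For example, BDF3 has $\xi=(2,-9,18)/11$ and $\delta=194/121>1$, so \eqref{eq:target} does not apply. But $\sigma=9/11$, so Theorem \ref{th:weak} applies when $\beta|\mu|\le40/121$.

\subsection{Inexact proximal steps}

\begin{theorem}\label{th:strong-inexact}
Let $F$ be $\mu$-convex with $\mu>0$, and let the iterates be $\gamma$-contractive. If $\rho=\gamma\eta+\eta/a\le1$, then \eqref{eq:linear} holds with this $\rho$.
\end{theorem}
\begin{proof}
By \eqref{eq:inexact} and both parts of \eqref{eq:contract},
\[
\|\vx^{(s+1)}-\vx^*\|\le\gamma\|\tilde\vx^{(s)}-\vp^{(s+1)}\|+\|\vp^{(s+1)}-\vx^*\|\le(\gamma+1/a)\|\tilde\vx^{(s)}-\vx^*\| .
\]
Conclude by the induction in Theorem \ref{th:strong}.
\end{proof}

The factor stated in \cite[Theorem 5.7]{HS} is $\gamma+(1+\gamma)\eta/a$. Ours is at least as good whenever $(\eta-1)\beta\mu\le1$, and in particular for all nonnegative coefficients. For general coefficients the stated factor is wrong; see Section \ref{sec:examples}.

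For weakly convex $F$, we sum the decrease of $F$ along the exact proximal points rather than along the iterates. Smoothness is then needed only to express the result in terms of $\nabla F$.

\begin{theorem}\label{th:weak-inexact}
Let $F$ be $\mu$-convex with $\mu\le0$, and let the iterates be $\gamma$-contractive with $\Delta<\infty$. Suppose $\gamma\eta<1$ and $\delta_\gamma:=\sigma^2/(1-\gamma\eta)\le a$. Then
\begin{equation}\label{eq:series-inexact}
\sum_{s\ge\tau}\epsilon_\beta(\tilde\vx^{(s)})^2\le\frac1{1-\gamma\eta}\left(\frac{2\Delta}{\beta}+\frac{\delta_\gamma D_\tau^2}{\beta^2}\right).
\end{equation}
If in addition $F$ has an $L$-Lipschitz gradient, then
\[
\min_{1\le s\le k}\|\nabla F(\vx^{(\tau+s)})\|\le\frac{1+\gamma\beta L}{\sqrt{1-\gamma\eta}}\sqrt{\frac{2\Delta}{k\beta}+\frac{\delta_\gamma D_\tau^2}{k\beta^2}} .
\]
\end{theorem}
\begin{proof}
Let $\vz^{(s)}=\vx^{(s)}$ for $s\le\tau$ and $\vz^{(s)}=\vp^{(s)}$ for $s>\tau$. Fix $N>\tau$, and define $R,M,D\ge0$ by
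\[
R^2=\sum_{s=\tau}^{N-1}\|\vz^{(s+1)}-\tilde\vx^{(s)}\|^2,\qquad
M^2=\sum_{s=\tau}^{N-1}\|\vz^{(s)}-\tilde\vx^{(s)}\|^2,\qquad
D^2=\sum_{s=0}^{N-1}\|\vz^{(s+1)}-\vz^{(s)}\|^2 .
\]
Summing \eqref{eq:growth} with $\vy=\tilde\vx^{(s)}$ and $\vz=\vz^{(s)}$ over $\tau\le s<N$ gives
\begin{equation}\label{eq:energy}
R^2+a(D^2-D_\tau^2)\le2\beta\Delta+M^2 .
\end{equation}
With $\tilde\vz^{(s)}=\sum_i\xi_i\vz^{(s-\tau+i)}$, we have
\[
\tilde\vx^{(s)}-\vz^{(s)}=\big(\tilde\vz^{(s)}-\vz^{(s)}\big)+\sum_{i=1}^\tau\xi_i\big(\vx^{(s-\tau+i)}-\vz^{(s-\tau+i)}\big).
\]
By \eqref{eq:inexact}, the errors $(\vx^{(j)}-\vz^{(j)})_{j\le N}$ have $\ell^2$ norm at most $\gamma R$. Lemma \ref{lem:memory} for the sequence $\vz^{(s)}$, the triangle inequality, and convexity of $t\mapsto t^2$ now give
\[
M^2\le(\sigma D+\gamma\eta R)^2\le\delta_\gamma D^2+\gamma\eta R^2 .
\]
Since $\delta_\gamma\le a$, inserting this in \eqref{eq:energy} yields $(1-\gamma\eta)R^2\le2\beta\Delta+\delta_\gamma D_\tau^2$. This proves \eqref{eq:series-inexact}.

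In the smooth case, $\nabla F(\vp^{(s+1)})=(\tilde\vx^{(s)}-\vp^{(s+1)})/\beta$. Hence \eqref{eq:inexact} gives $\|\nabla F(\vx^{(s+1)})\|\le(1+\gamma\beta L)\,\epsilon_\beta(\tilde\vx^{(s)})$, and the second claim follows.
\end{proof}

For $\tau=1$ this covers every $\gamma<1$. For $\tau>1$ the hypotheses differ from those of \cite[Theorem 5.8]{HS}. The last example below shows that the original hypotheses do not suffice.

\section{Examples}\label{sec:examples}
These examples explain our changes to the statements in \cite{HS}. The proofs above do not depend on them.

\paragraph{Example: The sign in Theorem 5.6.}
The function $F(x)=|x|$ is $\mu$-convex with $\mu=-1/2$. Take $\tau=\beta=1$ and $x^{(0)}=k+3$. Then $x^{(s)}=k+3-s$ and $\epsilon_\beta(x^{(s)})=1$ for all $s\le k+2$. With the printed prefactor $1/(1-\mu\beta)$, the bound would be $\frac23\sqrt{2(k+2)/k}$. This is less than $1$ for $k>16$.

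\paragraph{Example: Counting iterations.}
Take $\tau=2$, $\beta=1$, $x^{(0)}=x^{(1)}=1$, and exact steps. For $F(x)=|x|$ and $\xi=(0,1)$ we have $x^{(2)}=0$ and $\delta=0$, so the right side of \eqref{eq:target} vanishes. Yet $\epsilon_\beta(x^{(0)})=\epsilon_\beta(x^{(1)})=1$, so the bound fails at $k=1$ without the shift of indices. For $F(x)=x^2/2$ and $\xi=(1,0)$ we have $x^{(3)}=1/2>(1/2)^{\lceil3/2\rceil}$. So the floor in \eqref{eq:linear} cannot be replaced by the ceiling printed in \cite[Theorem 5.7]{HS}.

\paragraph{Example: Inexact BDF2 can cycle.}
Theorem 5.7 of \cite{HS} asserts convergence whenever $\gamma<(\beta\mu-\eta+1)/(\beta\mu+\eta+1)$. Take $F(x)=7x^2$, $\mu=14$, $\beta=1$ and $\xi=(-1/3,4/3)$, so that this threshold is $4/5$. For $x^{(s)}=(-1)^s$ we have $\tilde x^{(s)}=\frac53x^{(s)}$ and $p^{(s+1)}=\frac19x^{(s)}$. Hence
\[
|x^{(s+1)}-p^{(s+1)}|=\tfrac{10}9,\qquad|\tilde x^{(s)}-p^{(s+1)}|=\tfrac{14}9 .
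\]
The sequence is $\gamma$-contractive with $\gamma=5/7<4/5$, but it does not converge.

\paragraph{Example: Inexact steps can rotate forever.}
Theorem 5.8 of \cite{HS} asserts an $O(1/\sqrt k)$ bound on the smallest gradient norm whenever $\gamma<1$, $\delta'<1/2$ and $\beta|\mu|\le2-4\delta'$. Here $\delta'=(1+\gamma^2(1+\beta\mu)^2)\delta$ in the statement, while the proof has $L$ in place of $\mu$ in this formula. Both versions fail.

On $\R^2=\mathbb C$, take $F(x)=|x|^2/2$, $\beta=L=1$ and $\mu=-1/10$. Let $\tau=101$, $\xi_1=-0.0003$, $\xi_{101}=1.0003$, and let the other coefficients vanish. Then $\delta=0.09$. For $x^{(s)}=e^{\mathrm i\pi s/100}$ we have $\tilde x^{(s)}=cx^{(s)}$ with $c=1.0006$, and $p^{(s+1)}=cx^{(s)}/2$. Since $c\cos(\pi/100)>1.0006\cdot0.9995>1$,
\[
|x^{(s+1)}-p^{(s+1)}|^2=1-c\cos\frac\pi{100}+\frac{c^2}4<\frac{c^2}4=|\tilde x^{(s)}-p^{(s+1)}|^2 .
\]
Neither side depends on $s$, so the sequence is $\gamma$-contractive for some $\gamma<1$. In both versions $\delta'\le5\delta=0.45$, so all the hypotheses hold. However, $\|\nabla F(x^{(s)})\|=1$ for every $s$.

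\section{Conclusion}\label{sec:conclusion}
A multi-step update is an approximate solution of the ordinary proximal subproblem. When $\sigma^2\le1+\beta\mu$, its errors are absorbed by the squared step lengths, up to a term from the starting points. This gives the nonconvex rate of Huang and Sun with a better constant. With inexact steps, negative coefficients can amplify the errors, so our corrected rates depend on $\gamma\eta$ rather than on $\gamma$ alone. We do not claim that our conditions are the weakest possible.

\end{document}
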